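\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\s}{{\sigma_*}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\quand}{\quad \text{and} \quad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of Well-Posedness for the Negative Binomial Closure\\ of a Multi-Stage Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the main analytical result of Daneshvar, Barnard, Hauck, and Timofeyev on the negative binomial closure for M/M/s queues in tandem. If the input rate is non-negative and locally integrable, and if $0\le\text{mean}\le\text{variance}$ holds initially at every stage, then the closed ODE system has a unique global solution, and these inequalities persist. The proof rests on two elementary lemmas. The first uses a generating function to bound the Lipschitz constants of all the negative binomial probabilities at once. The second uses one telescoping sum to show that a forward Euler step, up to an explicit length, preserves the inequalities.
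\end{abstract}

\section{Introduction}

Moment closures replace the infinitely many forward equations of a queue by a few ordinary differential equations. For the non-stationary M/M/s queue, Rothkopf and Oren \cite{ro79} obtained two such equations by matching a negative binomial distribution to the mean $\rho$ and the variance $\eta$. Daneshvar, Barnard, Hauck, and Timofeyev \cite{dbht} carried this construction over to queues in tandem, which they use to describe data moving through a processor. The closure is defined only on the wedge
\[
D=\{(\rho,\eta):0\le\rho\le\eta\},
\]
and the usual parameters of the distribution degenerate on both of its edges. An empty queue starts at the corner, so the degeneracy cannot be ignored.

The main analytical result of \cite{dbht} is that the closed system is nevertheless well-posed. It is stated there in two parts, Theorem 7 (existence and uniqueness) and Theorem 8 (invariance of $D$ for non-negative input), and is extended to stage-dependent thresholds in Theorem 10.\footnote{Statement numbers and descriptions of proofs refer to the arXiv version of \cite{dbht}.} The proof in \cite{dbht} is the only earlier one we know. For the first part, it bounds the partial derivatives of the probability $P_0$ of an empty stage by power series, and treats the ratios $P_n/P_0$ separately. It then computes limits on the two edges and applies an extension theorem for Lipschitz functions. For the second part, it applies a viability theorem after checking three normal cones, one of which requires a summation identity proved in an appendix.

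In this paper, we replace these steps by two lemmas. Lemma \ref{lem:lip} writes the logarithm of the generating function as the integral of a rational function with bounded gradient. This handles all $P_n$ together, up to the boundary of $D$. Lemma \ref{lem:euler} shows that, for non-negative input, a short Euler step from any point of $D$ ends in $D$. Invariance then follows from the triangle inequality. We recover the three theorems of \cite{dbht} in full, as Theorems \ref{th:exist}, \ref{th:inv}, and \ref{th:multi}, and the only regularity we require of the input rate is local integrability. The only results on differential equations or convexity that we use are the Picard--Lindel\"of theorem and the non-expansiveness of projections.

Several of the ingredients are familiar. The extension of the vector field by projection and the induction over stages are taken from \cite{dbht}. The telescoping sum in Lemma \ref{lem:euler} is an instance of the Stein covariance identity for the negative binomial distribution (see, e.g., \cite{app11} and \cite[Table 1]{ers20}). Following the distance to a closed set along a trajectory is the classical method for proving invariance \cite{brezis70,hartman72}. Step sizes for which Euler's method preserves a convex set have been studied for polyhedra \cite{hst14} and for moment models \cite{schneider16}. Our contribution is the pair of estimates that makes these tools apply directly to the closure.

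Section \ref{sec:model} recalls the queue. Section \ref{sec:closure} defines the closure for one stage and contains the main proofs. Section \ref{sec:multi} passes to several stages, and Section \ref{sec:concl} concludes.

\section{The Queuing Model}
\label{sec:model}

Units of data arrive at rate $c_0(t)$ and visit $N$ stages in order. A stage that holds $i$ units releases one of them at rate $c\,v(i)$, where $c>0$ is a constant and
\begin{equation}
\label{eq:v}
v(i)=\min\{1,\,i/\s\}
\end{equation}
is the throttling function. The threshold $\s\ge1$ is an integer and plays the role of the number of servers. We take the closed moment equations for this model from \cite{dbht} and study them as differential equations in their own right.

\section{Deterministic Closure}
\label{sec:closure}

\subsection{Negative Binomial Approximation}

For $y=(\rho,\eta)\in D$, write $\delta=\eta-\rho\ge0$. Whenever the denominators are positive, let $p=\rho/\eta$ and $r=\rho^2/\delta$. The closure uses the probabilities
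\begin{equation}
\label{eq:P}
P_n(y)=
\begin{cases}
\dfrac{r(r+1)\cdots(r+n-1)}{n!}\,p^r(1-p)^n, & 0<\rho<\eta,\\[2ex]
\dfrac{\rho^n}{n!}\,e^{-\rho}, & \rho=\eta \ \text{ or }\ \rho=0,
\end{cases}
\qquad n=0,1,2,\dots,
\end{equation}
where an empty product and $0^0$ both equal $1$. In every case $(P_n)_{n\ge0}$ is a probability distribution with mean $\rho$, and for $\rho=0$ it is the point mass at $0$. The first stage evolves according to $y'=F(t,y)$, where
\begin{subequations}
\label{eq:F}
\begin{align}
F_1(t,y)&=c_0(t)-c+\frac{c}{\s}\sum_{i=0}^{\s-1}(\s-i)P_i(y),\\
F_2(t,y)&=c_0(t)+c-\frac{c}{\s}\sum_{i=0}^{\s-1}(2\rho+1-2i)(\s-i)P_i(y).
\end{align}
\end{subequations}
To shorten these formulas, we introduce two functions on $D$:
\begin{equation}
\label{eq:UK}
U=\sum_{i=0}^\infty v(i)P_i=1-\frac1\s\sum_{i=0}^{\s-1}(\s-i)P_i
\quand
K=\frac1\s\sum_{i=0}^{\s-1}(\s-i)(\rho-i)P_i .
\end{equation}
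Then
\begin{equation}
\label{eq:FUK}
F_1=c_0-cU \quand F_2=c_0+cU-2cK .
\end{equation}
Since $(P_i)$ has total mass $1$ and mean $\rho$, it follows from \eqref{eq:v} and \eqref{eq:UK} that
\begin{equation}
\label{eq:bounds}
0\le U\le\min\{1,\,\rho/\s\} \quand |K|\le\rho+\s .
\end{equation}

\subsection{Analysis of the Deterministic System}

Let $\Pi y$ be the point of $D$ nearest to $y\in\R^2$ in the Euclidean norm. The theorems of \cite{dbht} are stated for the initial value problem
\begin{equation}
\label{eq:ivp}
y'(t)=F(t,\Pi y(t)),\qquad y(0)=y_0,
\end{equation}
which agrees with the closure as long as $y(t)\in D$. By a solution we mean a function that is absolutely continuous on compact intervals and satisfies the equation almost everywhere.

\subsubsection{Background results}

We use the Picard--Lindel\"of theorem in its global form.

\begin{theorem}[{see \cite[Chapter 2]{teschl}}]
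\label{th:picard}
Let $f\colon[0,T]\times\R^2\to\R^2$ be continuous, and Lipschitz in its second argument on bounded sets, uniformly in $t$. Suppose that $|f(t,x)|\le M(1+|x|)$ for some constant $M$. Then, for each $x_0\in\R^2$, the problem $x'=f(t,x)$, $x(0)=x_0$ has exactly one solution on $[0,T]$, and this solution is continuously differentiable.
\end{theorem}

We also use the standard inequality $|\Pi y-\Pi\tilde y|\le|y-\tilde y|$. To see it, note that convexity of $D$ gives $\langle y-\Pi y,\Pi\tilde y-\Pi y\rangle\le0$. Adding the same inequality with $y$ and $\tilde y$ exchanged yields $|\Pi y-\Pi\tilde y|^2\le\langle y-\tilde y,\Pi y-\Pi\tilde y\rangle$, and the claim follows. In particular, $|\Pi y|\le|y|$.

\subsubsection{Existence and uniqueness}

\begin{lemma}
\label{lem:lip}
For all $n\ge0$ and all $y,\tilde y\in D$,
\[
|P_n(y)-P_n(\tilde y)|\le 6\,|\rho-\tilde\rho|+2\,|\delta-\tilde\delta| .
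\]
\end{lemma}

\begin{proof}
Let $G=\sum_{n\ge0}P_ne^{\mathrm{i}n\varphi}$, so that $|G|\le1$ and $P_n=\frac1{2\pi}\int_0^{2\pi}Ge^{-\mathrm{i}n\varphi}\,d\varphi$. It is enough to prove the estimate for $G$, with $\varphi$ fixed. Put $w=1-e^{\mathrm{i}\varphi}$; then $|w|\le2$ and $\operatorname{Re}w\ge0$.

For $\rho>0$, summing the binomial or exponential series gives $G=(1+\delta w/\rho)^{-\rho^2/\delta}$ (principal branch) if $\delta>0$, and $G=e^{-\rho w}$ if $\delta=0$. In both cases,
\begin{equation}
\label{eq:G}
G=e^{-H},\qquad H=\int_0^1\frac{\rho^2w}{\rho+u\delta w}\,du .
\end{equation}
The ratio $\theta=\rho/(\rho+u\delta w)$ satisfies $|\theta|\le1$, because $\operatorname{Re}w\ge0$. Hence, with $\rho$ and $\delta$ as independent variables,
\[
|\partial_\rho H|=\left|\int_0^1w\,(2\theta-\theta^2)\,du\right|\le6
\quand
|\partial_\delta H|=\left|\int_0^1u\,w^2\theta^2\,du\right|\le2 .
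\]
Since $\nabla G=-G\,\nabla H$ and $|G|\le1$, the estimate holds on the convex set $\{\rho>0,\ \delta\ge0\}$. Finally, $|H|\le2\rho$, so $G\to1$ as $\rho\to0$. This limit is the value of $G$ at $\rho=0$, and therefore the estimate holds on all of $D$.
\end{proof}

\begin{theorem}
\label{th:exist}
Let $T>0$, and let $c_0$ be a real-valued integrable function on $[0,T]$. For every $y_0\in\R^2$, problem \eqref{eq:ivp} has exactly one solution on $[0,T]$. If $c_0$ is continuous, the solution is continuously differentiable.
\end{theorem}

\begin{proof}
By \eqref{eq:FUK}, we have $F(t,\Pi y)=c_0(t)(1,1)+g(y)$, where $g=c\,(-U,\,U-2K)\circ\Pi$. The functions $U$ and $K$ are polynomials in $\rho,P_0,\dots,P_{\s-1}$, so $g$ is Lipschitz on bounded sets by Lemma \ref{lem:lip}. It grows at most linearly by \eqref{eq:bounds}. Set $b(t)=(1,1)\int_0^tc_0(\tau)\,d\tau$. The substitution $x=y-b$ turns \eqref{eq:ivp} into $x'=g(x+b(t))$, $x(0)=y_0$, and Theorem \ref{th:picard} applies.
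\end{proof}

\subsubsection{Invariance of the domain}

\begin{lemma}
\label{lem:euler}
If $y\in D$, $c_0(t)\ge0$, and $0\le h\le\s/(2c)$, then $y+hF(t,y)\in D$.
\end{lemma}

\begin{proof}
Suppose first that $\rho>0$. Both formulas in \eqref{eq:P} satisfy $(i+1)P_{i+1}=\big((1-p)i+p\rho\big)P_i$, the first because $(1-p)r=p\rho$ and the second because $p=1$. Equivalently,
\[
p\,(\rho-i)P_i=(i+1)P_{i+1}-iP_i .
\]
Multiply by $(\s-i)/\s$ and sum over $0\le i\le\s-1$. On the right, each $iP_i$ with $1\le i\le\s$ receives the coefficient $(\s-i+1)/\s-(\s-i)/\s=1/\s$, so
\begin{equation}
\label{eq:key}
pK=\sum_{i=1}^{\s}\frac{i}{\s}\,P_i\le U .
\end{equation}
Since $1/p=1+\delta/\rho$ and $U\le\rho/\s$, we obtain $K-U\le\delta/\s$. The last inequality also holds for $\rho=0$, where $K=U=0$. By \eqref{eq:FUK} and \eqref{eq:bounds},
\[
\rho+hF_1\ge\Big(1-\frac{ch}{\s}\Big)\rho\ge0
\quand
\delta+h(F_2-F_1)=\delta-2ch\,(K-U)\ge\Big(1-\frac{2ch}{\s}\Big)\delta\ge0 .
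\]
These two inequalities say that $y+hF(t,y)\in D$.
\end{proof}

\begin{theorem}
\label{th:inv}
Suppose that $c_0(t)\ge0$ for all $t$, and let $y$ solve \eqref{eq:ivp} on $[0,T]$ or on $[0,\infty)$ with $y_0\in D$. Then $y(t)\in D$ for every $t$ in that interval.
\end{theorem}

\begin{proof}
The distance $d(t)=|y(t)-\Pi y(t)|$ from $y(t)$ to $D$ is absolutely continuous on compact intervals. Let $t$ be a time at which the differential equation holds. For small $h>0$, the point $\Pi y(t)+hy'(t)$ lies in $D$ by Lemma \ref{lem:euler}, and so
\[
d(t+h)\le|y(t+h)-hy'(t)-\Pi y(t)|\le d(t)+o(h).
\]
Thus $d'\le0$ almost everywhere. Since $d(0)=0$, we conclude that $d\equiv0$.
\end{proof}

\section{Several stages with stage-dependent throttling}
\label{sec:multi}

Now let stage $k$ have its own integer threshold $\sigma_*^{(k)}\ge1$, and let $U_k$ and $K_k$ be the functions \eqref{eq:UK} for that threshold. In this notation, the closed system of \cite{dbht} for $y_k=(\rho_k,\eta_k)$ reads
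\begin{equation}
\label{eq:multi}
\rho_k'=c_{k-1}-c\,U_k(y_k),\qquad
\eta_k'=c_{k-1}+c\,U_k(y_k)-2c\,K_k(y_k),\qquad k=1,\dots,N,
\end{equation}
where $c_k=c\,U_k(y_k)$ is the output rate of stage $k\ge1$.

\begin{theorem}
\label{th:multi}
Let $c_0$ be non-negative and locally integrable on $[0,\infty)$. For any positive integer thresholds and any initial state in $D^N$, system \eqref{eq:multi} has exactly one solution $(y_1,\dots,y_N)\colon[0,\infty)\to D^N$. In particular, $0\le\rho_k(t)\le\eta_k(t)$ for all $k$ and all $t\ge0$.
\end{theorem}

\begin{proof}
The equations of stage $k$ are those of \eqref{eq:FUK}, with threshold $\sigma_*^{(k)}$ and input $c_{k-1}$. If this input is non-negative and locally integrable, then Theorems \ref{th:exist} and \ref{th:inv}, applied for every $T$, give exactly one $D$-valued solution $y_k$ on $[0,\infty)$. The output $c_k$ is then continuous by Lemma \ref{lem:lip} and non-negative by \eqref{eq:bounds}. The result follows by induction on $k$.
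\end{proof}

This contains \cite[Theorem 10]{dbht}, where $c_0$ is piecewise continuous and bounded below by a positive constant.

\begin{remark}
It is anticipated in \cite[Remark 3]{dbht} that forward Euler iterates stay in the domain when the time step is small. Lemma \ref{lem:euler}, applied to each stage, proves this. For $c_0\ge0$, every Euler step for \eqref{eq:multi} of length at most $\min_k\sigma_*^{(k)}/(2c)$ maps $D^N$ into itself.
\end{remark}

\section{Conclusions}
\label{sec:concl}

In this paper, we have derived the well-posedness of the negative binomial closure, for non-negative locally integrable input and initial states in $D^N$, from the integral formula \eqref{eq:G} and the inequality \eqref{eq:key}. The same inequality gives an admissible Euler step that does not depend on the state or on the size of the input. These results concern the closed equations only, and do not estimate how far their solutions are from the true moments of the queue.

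\begin{thebibliography}{9}

\bibitem{app11}
{\sc G.~Afendras, N.~Papadatos, and V.~Papathanasiou}, {\em An extended Stein-type covariance identity for the Pearson family with applications to lower variance bounds}, Bernoulli, 17 (2011); arXiv:1007.3662.

\bibitem{brezis70}
{\sc H.~Brezis}, {\em On a characterization of flow-invariant sets}, Comm. Pure Appl. Math., 23 (1970), pp.~261--263.

\bibitem{dbht}
{\sc M.~Daneshvar, R.~C. Barnard, C.~Hauck, and I.~Timofeyev}, {\em Modeling information flow with a multi-stage queuing model}, arXiv:2308.02703 (2023). Published as {\em Modeling information flow in a computer processor with a multi-stage queuing model}, Physica D, 471 (2025), p.~134446.

\bibitem{ers20}
{\sc M.~Ernst, G.~Reinert, and Y.~Swan}, {\em First order covariance inequalities via Stein's method}, Bernoulli, 26 (2020); arXiv:1906.08372.

\bibitem{hartman72}
{\sc P.~Hartman}, {\em On invariant sets and on a theorem of Wa\.zewski}, Proc. Amer. Math. Soc., 32 (1972), pp.~511--520.

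\bibitem{hst14}
{\sc Z.~Horv\'ath, Y.~Song, and T.~Terlaky}, {\em Steplength thresholds for invariance preserving of discretization methods of dynamical systems on a polyhedron}, arXiv:1406.6755 (2014).

\bibitem{ro79}
{\sc M.~H. Rothkopf and S.~S. Oren}, {\em A closure approximation for the nonstationary {M/M/s} queue}, Management Science, 25 (1979), pp.~522--534.

\bibitem{schneider16}
{\sc F.~Schneider}, {\em Implicit-explicit, realizability-preserving first-order scheme for moment models with Lipschitz-continuous source terms}, arXiv:1611.01314 (2016).

\bibitem{teschl}
{\sc G.~Teschl}, {\em Ordinary Differential Equations and Dynamical Systems}, vol.~140 of Graduate Studies in Mathematics, American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
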